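# CONDITIONAL VARIABLE SCREENING VIA BALANCED LEAST SQUARES PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable screening in linear models when some active predictors are known beforehand. The sure screening theorem of Zhang, Jiang and Lan (2019) restricts the condition number of the design and the conditional variance of the response. We show that it fails even under these restrictions, and we prove a stronger conclusion, under weaker assumptions, for a modified method. The method preconditions the data with entropy-regularized column weights and recovers the remaining active set exactly. The number of arbitrarily large eigenvalues of the covariance matrix may be almost as large as the sample size. For example, suppose the design has $0.99n$ latent factors with arbitrary loadings and a well-conditioned idiosyncratic part. Then the required signal has the minimax order, the same as with no factors. An extension permits arbitrary collinearity among the inactive predictors at a logarithmic cost.

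## 1. Introduction

In genomics, finance and imaging, a regression often has far more candidate predictors than observations, and the predictors are strongly dependent. Penalized methods such as the Lasso (Tibshirani, 1996) seek the few active predictors directly. Screening methods aim for a short list that contains them all with high probability, which is called the sure screening property.

Fan and Lv (2008) obtained this property for marginal correlation ranking, provided that each active predictor is marginally correlated with the response. To dispense with that condition, Wang and Leng (2016) ranked the coordinates of the minimum-norm least squares solution, a method known as HOLP. Barut, Fan and Verhasselt (2016) showed how marginal screening can use predictors already known to be active.

Zhang, Jiang and Lan (2019) combined the last two ideas in conditional screening via ordinary least squares projection (COLP). They consider normal designs with bounded conditional response variance, $O(n^{\xi_t})$ active predictors, signals of order at least $n^{-\xi_\beta}$ and condition number $O(n^{\xi_\lambda})$. Their Theorem 2 asserts sure screening when
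$$\log p=o\big(n^{1-\xi_t-2\xi_\beta-5\xi_\lambda}/\log n\big).\tag{1}$$
Example 2.1 below contradicts this assertion, so any stronger theorem must concern a different estimator.

The relevant benchmarks therefore come from other methods. Let $t$ be the sparsity, $\beta_{\min}$ the smallest signal, $\sigma$ the noise level and $\lambda$ the smallest eigenvalue of the covariance matrix $\Sigma$. Exhaustive search is robust to dependence but computationally prohibitive (Guo, Zhu and Fan, 2020; Gao and Aragam, 2025). For normal predictors with unit variances, the multi-stage Lasso of T. Zhang (2013) recovers the support when
$$n\gtrsim\{\operatorname{cond}(\Sigma)\,t+\sigma^2/(\lambda^2\beta_{\min}^2)\}\log p.$$
Factor adjustment (Wang, 2012; Fan, Ke and Wang, 2020) removes a few factors that are strong enough to be estimated. Spectral preconditioning (Jia and Rohe, 2015; Ćevid, Bühlmann and Meinshausen, 2020) removes factors that stand out in the sample spectrum.

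Closest to our work are two papers of Kelner, Koehler, Meka and Rohatgi, which allow $k$ arbitrarily large eigenvalues. Suppose that the other eigenvalues are of order $\lambda$. For known $\Sigma$, Kelner et al. (2023) obtain prediction error $\sigma^2(k+t\log p)/n$, up to a logarithmic factor. For unknown $\Sigma$, Kelner et al. (2024) obtain $\sigma^2(k+t^2)\log p/n$ when $n\gtrsim(k+t^2)\log p$. Such bounds yield sure screening when $\lambda\beta_{\min}^2$ exceeds the prediction error. If $k$ is proportional to $n$, they do not allow $\lambda\beta_{\min}^2/\sigma^2$ to tend to zero.

We introduce conditional screening via balanced least squares projection (CBLP). In the setting just described, with $\Sigma$ unknown and $k\le(1-\varepsilon)n$, it recovers the active set when
$$n\ge C_\varepsilon\,\{t+\sigma^2/(\lambda\beta_{\min}^2)\}\log p .$$
Thus $k$ no longer affects the order of the required signal. For $k$ proportional to $n$, the required squared signal is smaller than the one obtained from the prediction bounds by a factor of order $n/\log p$. The factors need not be normal, pervasive or independent across observations. Our theorem also covers every model admitted by Theorem 2 of Zhang, Jiang and Lan (2019).

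The new ingredient is a preconditioner that shortens all the columns without destroying the lower sparse eigenvalues. It is learned from the same observations to which it is applied. An entropy penalty limits the influence of any few columns on it, and this avoids a cost of order $k\log p$. We then apply the iteration of T. Zhang (2013) to the preconditioned data.

Section 2 presents the counterexample and the method. Section 3 gives the main theorem, examples and a lower bound. Section 4 treats collinear inactive predictors, and Section 5 discusses limitations. Proofs are in the appendix.

## 2. A new conditional variable screening method: CBLP

Consider the model
$$Y=X\beta+\epsilon,\qquad X\in\mathbb R^{n\times p},\quad p\ge3 .$$
Let $\mathcal C$ be a fixed conditioning set of size $t_c<n$, which may contain inactive predictors. Write $\mathcal D$ for its complement, $p_d=p-t_c$ and $n_d=n-t_c$. The target is $\mathcal T_{\mathcal D}=\{j\in\mathcal D:\beta_j\ne0\}$, of size $t_d\ge1$, and $\beta_{\min}=\min_{j\in\mathcal T_{\mathcal D}}|\beta_j|$. Subscripts select coordinates or columns, and $\|\cdot\|$ is the Euclidean or operator norm.

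Following Zhang, Jiang and Lan (2019), choose an $n\times n_d$ matrix $Q$, depending only on $X_{\mathcal C}$, with $Q^\top Q=I$ and $Q^\top X_{\mathcal C}=0$. Put
$$Z=Q^\top X_{\mathcal D},\qquad V=Q^\top Y=Z\beta_{\mathcal D}+Q^\top\epsilon .$$
This removes $\beta_{\mathcal C}$. COLP ranks the coordinates of $Z^\top(ZZ^\top)^{-1}V$. When $p$ is very large, however, $ZZ^\top$ can be nearly a multiple of the identity, and COLP then behaves like marginal screening.

**Example 2.1.** Let $p=n^3$ and $\mathcal C=\{1\}$. Take jointly normal predictors with unit variances, uncorrelated except that $\operatorname{cov}(x_2,x_3)=1/2$. Let
$$y=x_1+2x_2-x_3+\epsilon,\qquad\epsilon\sim N(0,1).$$
Assumptions (A1)–(A3) of Zhang, Jiang and Lan (2019) and condition (1) hold with $\xi_t=\xi_\beta=\xi_\lambda=0$.

By Lemma 1 in the appendix, $\|ZZ^\top/p-I\|=O_P(1/n)$ and $\max_j\|Z_j\|\|V\|=O_P(n)$. The COLP estimates $\tilde\beta_j$ therefore satisfy
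$$\max_j|p\tilde\beta_j-Z_j^\top V|=O_P(1).$$
Since $\operatorname{cov}(x_3,2x_2-x_3)=0$, the vector $V$ is independent of $(Z_j)_{j\ge3}$. The variables $Z_j^\top V/\|V\|$, $j\ge3$, are thus independent and standard normal, and $\|V\|^2/n\to4$ in probability.

Hence $p\tilde\beta_3=O_P(\sqrt n)$. For each fixed $K$, with probability tending to one, a positive fraction of all indices satisfy $p|\tilde\beta_j|>K\sqrt n$. So the probability that $x_3$ is among the first $n$ predictors tends to zero, contrary to their Theorem 2. Their Theorem 1 also fails, because its threshold exceeds $n/(p\sqrt{\log n})$.

The faulty step is their Lemma 6, taken from Wang and Leng (2016), by which the off-diagonal entries of $Z^\top(ZZ^\top)^{-1}Z$ would be $o_P(n/p)$. The calculation above gives $\{1/2+o_P(1)\}n/p$ for the entry indexed by $(2,3)$.

We now define CBLP. It uses a confidence parameter $\ell\ge\log p$, a bound $\sigma>0$ on the noise level, and tuning parameters $\theta,\gamma>0$. Set
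$$\nu=4\sigma\sqrt\ell,\qquad w=\sqrt{2n_d\theta},\qquad\mu=4\nu w,$$
$$a_j=Z_j/\sqrt{n_d\theta},\qquad B(u)=I+\sum_j u_ja_ja_j^\top .$$

1. **(Balancing)** Let $\hat u$ maximize, over $u\in[0,\infty)^{\mathcal D}$, the concave function
$$\log\det B(u)-2\sum_ju_j-\frac1{\log p}\sum_j(u_j\log u_j-u_j).\tag{2}$$
Put $G=B(\hat u)^{-1/2}Z$ and $U=B(\hat u)^{-1/2}V$.

2. **(Iteration)** Start from $S_0=\emptyset$. For $i=1,\dots,\lceil\log_2n\rceil+1$, compute
$$b^{(i)}\in\arg\min_b\Big\{\tfrac12\|U-Gb\|^2+\mu\sum_{j\notin S_{i-1}}|b_j|\Big\},\qquad S_i=\{j:|b^{(i)}_j|>\gamma\}.\tag{3}$$

3. **(Screening)** Let $\hat\beta_{\mathcal D}$ be the last iterate. Select $\mathcal S^\gamma=\{j:|\hat\beta_j|>\gamma\}$, or the set $\mathcal S_d$ of the $d$ largest coordinates in absolute value.

The method solves $O(\log n)$ convex programs. Up to scale, the COLP scores are the marginal scores $Z^\top B(u)^{-1}V$ with equal weights tending to infinity. Equal weights can miss a factor that loads on few columns. In contrast, the maximizer of (2) satisfies
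$$\hat u_j=p^{\rho_j-2},\qquad\rho_j=a_j^\top B(\hat u)^{-1}a_j,\tag{4}$$
so a column that remains long receives much more weight.

Without its entropy term, (2) is a regularized D-optimal design problem (Kiefer and Wolfowitz, 1960). Its use for bounding leverages is classical and underlies algorithms for the John ellipsoid (Cohen et al., 2019). We add the entropy term to make the weights stable, following the general principle of Bousquet and Elisseeff (2002).

## 3. Theoretical performance of CBLP

### 3.1 The sure screening property of CBLP

We use three assumptions, involving a number $\lambda\in(0,\theta]$ and an integer $0\le k<n_d$. Neither is an input to the method.

**(B1)** Possibly on an enlarged probability space, $X_{\mathcal D}=\bar X+\sqrt\lambda\,\Xi$. Here $\Xi$ has independent $N(0,1)$ entries and is independent of $(X_{\mathcal C},\bar X)$.

**(B2)** The error vector is independent of $X$, and $\mathrm E\exp(v^\top\epsilon)\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^n$.

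**(B3)** The following event $\mathcal E$ has probability at least $1-e^{-\ell}$: some $k$-dimensional subspace $E\subset\mathbb R^{n_d}$ satisfies
$$\operatorname{dist}^2(Z_j,E)\le2(n_d-k)\theta\quad\text{for all }j\in\mathcal D .$$

Assumption (B1) gives each predictor some variation of its own and leaves the law of $\bar X$ free. Assumption (B2) holds for independent centered sub-Gaussian errors. Assumption (B3) bounds the columns only after $k$ unknown directions have been discarded. The ratio $\kappa=\theta/\lambda$ takes the place of the condition number. No upper bound on $\beta$ or on the variance of the response is imposed.

For a centered normal predictor vector $x$, let $\Omega=\operatorname{cov}(x_{\mathcal D}\mid x_{\mathcal C})$ and
$$\psi_k=\min_f\max_{j\in\mathcal D}\operatorname{var}(x_j\mid x_{\mathcal C},f),$$
where $f$ ranges over $k$-dimensional vectors jointly normal with $x$. Clearly $\psi_k\le\max_j\Omega_{jj}$. Taking principal components shows that $\psi_k$ is also at most the $(k+1)$-th largest eigenvalue of $\Omega$.

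**Proposition 1.** *Suppose that $n_d-k\ge14\ell$.*

*(i) Let $X_{\mathcal D}=X_{\mathcal C}\Gamma+FL^\top+W$, where $\Gamma$ and $L$ are fixed and $F$ is any random $n\times k$ matrix. Let $W$ be independent of $(X_{\mathcal C},F)$, with independent $N(0,\Psi)$ rows. Then (B1) holds if $\lambda\le\lambda_{\min}(\Psi)$, and (B3) holds if $\theta\ge\max_j\Psi_{jj}$.*

*(ii) Let the rows of $X$ be independent $N(0,\Sigma)$ vectors. Then (B1) holds if $\lambda\le\lambda_{\min}(\Omega)$, and (B3) holds if $\theta\ge\psi_k$.*

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that (B1)–(B3) hold, that $\gamma\le\beta_{\min}/3$, and that*
$$\frac{(n_d-k)^2}{n_d}\ \ge\ C\kappa\Big(t_d+\frac{\sigma^2}{\lambda\gamma^2}\Big)\ell .\tag{5}$$
*Then, with probability at least $1-4e^{-\ell}$,*
$$\{j:\hat\beta_j\neq0\}=\mathcal S^\gamma=\mathcal T_{\mathcal D},\qquad\mathcal T_{\mathcal D}\subset\mathcal S_d\ \text{ for every }d\ge t_d,$$
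*and*
$$\max_{j\in\mathcal D}|\hat\beta_j-\beta_j|\le404\,\sigma\sqrt{\frac{\ell}{(n_d-k)\lambda}} .$$

Condition (5) allows $k/n_d\to1$. In polynomial scaling, the theorem reads as follows.

**Corollary 1.** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, and let (B2) hold with $\sigma=O(1)$. Suppose that $t_c+k\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$, and that*
$$t_d\lesssim n^{\xi_t},\quad\beta_{\min}\gtrsim n^{-\xi_\beta},\quad\lambda_{\min}(\Omega)\gtrsim n^{-\xi_\lambda},\quad\psi_k/\lambda_{\min}(\Omega)\lesssim n^{\xi_\kappa},$$
*with nonnegative exponents. Suppose also that*
$$\zeta=1-\xi_\kappa-\max(\xi_t,\,2\xi_\beta+\xi_\lambda)>0 .$$
*Then there is $c>0$ such that, whenever $\log p\le cn^\zeta$, suitably tuned CBLP satisfies the conclusions of Theorem 1 with probability at least $1-4\exp(-cn^\zeta)$.*

Under the assumptions of Zhang, Jiang and Lan (2019), we have $\psi_k\le1$ and $\lambda_{\min}(\Omega)\ge1/\operatorname{cond}(\Sigma)$. We also have $t_d\lambda_{\min}(\Omega)\beta_{\min}^2\le\beta_{\mathcal D}^\top\Omega\beta_{\mathcal D}=O(1)$. One may therefore take $\xi_\kappa\le\xi_\lambda$ and $\xi_t\le2\xi_\beta+\xi_\lambda$. The exponent $1-\xi_t-2\xi_\beta-5\xi_\lambda$ in (1) is then replaced by
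$$\zeta=1-2\xi_\beta-\xi_\lambda-\xi_\kappa\ \ge\ 1-2\xi_\beta-2\xi_\lambda ,$$
and the factor $\log n$ disappears. The last exponent corresponds to $k=0$ and is essentially available from T. Zhang (2013). What Theorem 1 adds is the freedom to discard almost $n_d$ unknown directions.

### 3.2 Two examples

**Example 3.1 (many factors).** In Proposition 1(i), suppose that $\max_j\Psi_{jj}=O(\lambda_{\min}(\Psi))$ and $k\le0.99n_d$. Taking $\lambda=\lambda_{\min}(\Psi)$ and $\theta=\max_j\Psi_{jj}$ gives $\kappa=O(1)$. With $\gamma=\beta_{\min}/3$, condition (5) becomes
$$n_d\gtrsim\{t_d+\sigma^2/(\lambda\beta_{\min}^2)\}\,\ell .$$
This holds uniformly over $F$ and $L$. One factor may load on all the predictors and another on only two, and the condition number may be arbitrarily large.

**Example 3.2 (no spectral gap).** Let $p_d\ge n_d$ and $\Omega_{ij}=\exp(-|i-j|/p_d)$, a finely sampled autoregressive process. Its condition number is of order $p_d^2$. The usual spectral bound gives $\lambda_{\min}(\Omega)\ge\tanh\{1/(2p_d)\}\ge1/(3p_d)$. Conditioning on $k$ evenly spaced predictors gives $\psi_k\le1-e^{-2/k}\le2/k$.

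With $k=\lfloor n_d/2\rfloor$ we obtain $\kappa=O(p_d/n_d)$. For strong enough signals, Theorem 1 then permits $t_d$ of order $n_d^2/(p_d\ell)$. With $k=0$, condition (5) fails at every signal level.

### 3.3 Optimality and tuning

The next bound is a standard application of Fano's method, as in Wainwright (2009).

**Proposition 2.** *Let $X_j=\sqrt{1-\lambda}\,f+\sqrt\lambda\,\Xi_j$ for $j\in\mathcal D$, where $0<\lambda\le1$ and all entries of $X_{\mathcal C}$, $f$ and $\Xi$ are independent $N(0,1)$. Let $\epsilon\sim N(0,\sigma^2I)$ be independent of them. Consider any rule that selects at most $d<p_d-t_d+1$ indices in $\mathcal D$. The infimum of its sure screening probability, over all $\beta$ whose subvector $\beta_{\mathcal D}$ has $t_d$ entries equal to $\beta_{\min}$ and the others zero, is at most*
$$\frac{n_d\lambda\beta_{\min}^2/(2\sigma^2)+\log2}{\log\{(p_d-t_d+1)/d\}} .$$

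This design admits $\kappa=1$ for every $k\ge1$. Suppose that $t_d\le d\le\sqrt{p_d}$ and $\log p_d\asymp\log p$. Then sure screening requires $n_d\gtrsim\sigma^2\log p/(\lambda\beta_{\min}^2)$, so the signal condition in Example 3.1 is minimax optimal up to a constant. If $t_d\lambda\beta_{\min}^2=O(\sigma^2)$, the whole sample size condition is optimal.

The parameters $\theta$ and $\gamma$ can be chosen from the data.

**Corollary 2.** *Run CBLP on a fixed finite list of pairs $(\theta,\gamma)$, at least one of which satisfies the assumptions of Theorem 1. Among the resulting supports $S$, choose one minimizing*
$$\min_b\|V-Z_Sb\|^2+3\nu^2|S| .$$
*The chosen set equals $\mathcal T_{\mathcal D}$ with probability at least $1-6e^{-\ell}$, whatever the length of the list.*

## 4. An extension of the CBLP method

Assumption (B1) excludes exact collinearity even among irrelevant predictors. To remove this restriction, we enlarge the conditioning set in rounds, in the spirit of the forward method of Zhang, Jiang and Lan (2019). Each round uses new observations.

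1. **(Initialization)** Fix $R\ge1$ and form $R+1$ disjoint blocks of $m=\lfloor n/(R+1)\rfloor$ observations. Put $\mathcal C_0=\mathcal C$.

2. **(Iteration)** On block $i=1,\dots,R$, run CBLP with conditioning set $\mathcal C_{i-1}$, stopping after the first step of (3). Put $\mathcal C_i=\mathcal C_{i-1}\cup S_1$. If $|\mathcal C_i|\ge m$, stop and return the empty model.

3. **(Screening)** On the last block, compute $\omega_j=\{\mathrm{RSS}(\mathcal C_R\setminus\{j\})-\mathrm{RSS}(\mathcal C_R)\}^{1/2}$ for $j\in\mathcal C_R\setminus\mathcal C$, where RSS is the residual sum of squares. Put $\omega_j=0$ for the other $j\in\mathcal D$, and rank by $\omega_j$.

**Theorem 2.** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ may be singular. Let the errors be independent and satisfy (B2). Suppose that*
$$\operatorname{cov}\big(x_{\mathcal T_{\mathcal D}}\mid x_j,\ j\notin\mathcal T_{\mathcal D}\big)\succeq\lambda I,\qquad\theta\ge\max(\lambda,\psi_k),\qquad\gamma\le\beta_{\min}/3,$$
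*with $\lambda>0$. There is an absolute constant $C$ such that, if*
$$t_c+k+2Rt_d\le\frac m2\qquad\text{and}\qquad m\ge C\kappa\Big(t_d+t_d^{1/R}\frac{\sigma^2}{\lambda\gamma^2}\Big)\ell,\tag{6}$$
*then $\{j:\omega_j>\nu\}=\mathcal T_{\mathcal D}$ with probability at least $1-(4R+2)e^{-\ell}$.*

With $R=\lceil\log(2t_d)\rceil$, it suffices that
$$n\gtrsim\log(2t_d)\,\big[t_c+k+\kappa\{t_d+\sigma^2/(\lambda\gamma^2)\}\ell\big].$$
Neither the largest nor the smallest eigenvalue of $\Sigma$ enters this condition.

## 5. Concluding remarks

Balancing the columns permits exact conditional screening in the presence of almost as many arbitrary factors as observations. Our optimality statement concerns bounded $\kappa$ and $k/n_d$ bounded away from one. We do not show that the dependence of (5) on $\kappa$ or on $1-k/n_d$ is sharp, or that the logarithmic loss in Section 4 is necessary.

Kelner et al. (2023, 2024) also give prediction bounds for some designs not covered here, such as those with widely different idiosyncratic scales. Combining their rescaling with (2) is an open problem. Finally, CBLP needs a bound on the noise level, our constants are not optimized, and we have not studied its numerical performance.

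## Appendix

## A. Preliminaries

The following facts are standard. See Ledoux (2001) for (a) and Davidson and Szarek (2001) for (b). Part (c) is the Chernoff bound and (d) is the volumetric bound.

**Lemma 1.** *Let $x\ge0$.*

*(a) If $g$ is a standard normal vector, $\Phi$ is 1-Lipschitz and $P\{\Phi(g)\ge M\}\ge1/2$, then $P\{\Phi(g)<M-x\}\le e^{-x^2/2}$.*

*(b) For an $r\times s$ standard normal matrix with $r\ge s$, the extreme singular values satisfy $P(s_{\max}>\sqrt r+\sqrt s+x)\le e^{-x^2/2}$ and $P(s_{\min}<\sqrt r-\sqrt s-x)\le e^{-x^2/2}$.*

*(c) $P(\chi_r^2>2r)\le e^{-r/7}$ and $P(\chi_r^2<r/2)\le e^{-r/11}$.*

*(d) The unit sphere of $\mathbb R^s$ has a $\delta$-net of at most $(1+2/\delta)^s$ points.*

**Lemma 2.** *Fix at most $p$ vectors and a set $T$ of their indices. Let $P_S$ be the orthogonal projection on the span of the vectors indexed by $S$. Suppose that the random vector $\mathbf e$ satisfies the moment bound in (B2). Then, with probability at least $1-2e^{-\ell}$,*
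$$\|(P_{S\cup T}-P_{S\cap T})\mathbf e\|^2\le\nu^2|S\triangle T|\quad\text{for all }S.\tag{7}$$

*Proof.* Let $\Pi$ be a projection of rank at most $q$, and let $g$ be an independent standard normal vector. Then
$$\mathrm E\exp\frac{\|\Pi\mathbf e\|^2}{4\sigma^2}=\mathrm E\exp\frac{g^\top\Pi\mathbf e}{\sqrt2\,\sigma}\le\mathrm E\exp\frac{\|\Pi g\|^2}4\le2^{q/2}.$$
Since $\nu^2=16\sigma^2\ell$ and $\ell>1$, Markov's inequality gives
$$P(\|\Pi\mathbf e\|^2>\nu^2q)\le e^{-2q\ell}.\tag{8}$$
At most $p^q\le e^{q\ell}$ sets $S$ have $|S\triangle T|=q$. Summing over $q\ge1$ proves the lemma. ∎

## B. Proof of the main theorems

Write $N=n_d-k$. We begin with deterministic properties of the weights. For a weight vector $u$ indexed by a subset of $\mathcal D$, the sum defining $B(u)$ runs over that subset.

**Lemma 3.** *Restrict (2) to any subset of the columns, keeping the coefficient $1/\log p$. The maximizer $u$ is unique and satisfies (4). Moreover,*
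$$\rho_j<2,\qquad0<u_j<1,\qquad\sum_ju_j\le n_d+1 .$$
*In particular, $\|G_j\|\le w$ for all $j$.*

*Proof.* The objective is strictly concave and tends to $-\infty$ at infinity. Its partial derivative in $u_j$ is $\rho_j-2-\log u_j/\log p$, which tends to $+\infty$ as $u_j\downarrow0$. So the maximizer is unique and interior, and (4) holds.

From $B(u)\succeq I+u_ja_ja_j^\top$ we get $u_j\rho_j<1$. If $\rho_j\ge2$, then (4) would give $u_j\ge1$, a contradiction. Hence $\rho_j<2$ and $u_j<1$.

Indices with $\rho_j<1$ have $u_j<1/p$, so their total weight is at most 1. The others have total weight at most $\sum_ju_j\rho_j=\operatorname{tr}\{I-B(u)^{-1}\}\le n_d$. Finally, $\|G_j\|^2=n_d\theta\rho_j\le w^2$. ∎

The next lemma bounds the influence of a set of columns on the other weights, whatever the lengths and directions of those columns.

**Lemma 4.** *Let $K\subset\mathcal D$, and let $u'$ maximize (2) after the columns in $K$ are deleted. Then*
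$$\sum_{j\notin K}(\hat u_j-u_j')\log(\hat u_j/u_j')\le2|K|\log p .$$

*Proof.* Put $B=B(\hat u)$, $B_0=B(\hat u_{\mathcal D\setminus K})$ and $B'=B(u')$. Applying (4) to both problems shows that the left side equals $\log p$ times
$$\operatorname{tr}\{(B^{-1}-B'^{-1})(B_0-B')\}=\operatorname{tr}D-\operatorname{tr}(DM)-\operatorname{tr}M^{-1}+n_d,$$
where $D=B_0^{1/2}B^{-1}B_0^{1/2}$ and $M=B_0^{-1/2}B'B_0^{-1/2}$.

The matrix $D^{-1}-I$ is positive semidefinite with rank at most $|K|$. The projection $\Pi_0$ on its kernel thus satisfies $\Pi_0\preceq D\preceq I$ and $\operatorname{tr}\Pi_0\ge n_d-|K|$. Since $M+M^{-1}\succeq2I$, the displayed expression is at most
$$2n_d-\operatorname{tr}\{\Pi_0(M+M^{-1})\}\le2|K| .\qquad∎$$

We now show that balancing preserves lower sparse eigenvalues. The proof uses a change-of-measure inequality of the kind familiar from PAC-Bayesian arguments; see, for example, Oliveira (2013). Put
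$$\phi=\sqrt{N\lambda}/101 ,$$
and note that $\phi\le w$.

**Proposition 3.** *Let $H\subset\mathcal D$ and $Z=\bar Z+\sqrt\lambda\,\Xi$. Suppose that $\Xi$ is independent of $\bar Z$, with independent $N(0,1)$ entries in the columns of $H$ and zeros elsewhere. There is an absolute constant $c_0>0$ such that the following holds for every integer $s\ge1$ with $s\ell\le c_0N$. With probability at least $P(\mathcal E)-e^{-\ell}$,*
$$\|Gh\|\ge\phi\|h_H\|\quad\text{for all $h$ with at most $s$ nonzero entries.}\tag{9}$$

*Proof.* Fix $J\subset\mathcal D$ with $|J|\le s$ and $K=J\cap H\ne\emptyset$. We bound the probability that $\mathcal E$ occurs and (9) fails for some $h$ supported on $J$.

*Step 1: a fixed set containing the weights.* Condition on $\bar Z$ and on the columns of $\Xi$ outside $K$. This fixes $Z_j$ for $j\notin K$, and hence the weights $u'$ of Lemma 4. The matrix $\Xi_K$ remains standard normal.

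If no $k$-dimensional subspace is within squared distance $2N\theta$ of all these fixed columns, then $\mathcal E$ cannot occur. Otherwise fix such a subspace $E$. Let
$$E'=E+\operatorname{span}(\bar Z_K,Z_{J\setminus K}),$$
and let $\Pi$ be the projection on the orthogonal complement of $E'$. For $c_0$ small,
$$N/2\le\operatorname{rank}\Pi\le N,\qquad\|\Pi a_j\|^2\le2N/n_d\quad(j\notin K).$$
By Lemma 4, for every value of $\Xi_K$, the vector $\hat u_{\mathcal D\setminus K}$ belongs to the fixed set
$$\mathcal U=\Big\{u\in(0,\infty)^{\mathcal D\setminus K}:\ \sum_j(u_j-u_j')\log(u_j/u_j')\le2s\log p\Big\}.$$
Define
$$\Phi(x)=\inf_{u\in\mathcal U}\ \inf_{v\in E'}\|B(u)^{-1/2}(x-v)\| .$$
Since $B(u)\succeq I$, each inner infimum is a seminorm bounded by $\|\Pi x\|$. Thus $\Phi$ is positively homogeneous and
$$|\Phi(x)-\Phi(x')|\le\|\Pi(x-x')\|.\tag{10}$$

*Step 2: the median of $\Phi$.* Let $g$ be standard normal in $\mathbb R^{n_d}$, and put $z=\Pi g$ and $\alpha_j=n_d(a_j^\top z)^2/(8N)$ for $j\notin K$. The variance of $a_j^\top z$ is at most $2N/n_d$, so $\mathrm Ee^{\alpha_j}\le\sqrt2$.

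For positive numbers $u,u'$ and real $\alpha$, Young's inequality and the bound $\log x\le x-1$ give
$$u\alpha\le u\log(u/u')-u+u'e^\alpha\le(u-u')\log(u/u')+u'(e^\alpha-1).$$
Summing over $j$ and using Lemma 3, we obtain for $c_0\le1/16$
$$\mathrm E\sup_{u\in\mathcal U}\sum_ju_j\alpha_j\le2s\log p+(\sqrt2-1)(n_d+1)\le n_d .$$
By Markov's inequality, with probability at least $3/4$,
$$z^\top B(u)z\le\|z\|^2+32N\quad\text{for all }u\in\mathcal U .$$
By Lemma 1(c), also $\|z\|^2\ge N/4$ with probability at least $3/4$, for $c_0$ small.

For $v\in E'$, the Cauchy–Schwarz inequality gives
$$\|z\|^2=z^\top(g-v)\le\{z^\top B(u)z\}^{1/2}\,\|B(u)^{-1/2}(g-v)\| .$$
Hence, with probability at least $1/2$,
$$\Phi(g)\ge\frac{N/4}{\sqrt{N/4+32N}}\ge\frac{\sqrt N}{25}.$$

*Step 3: all directions in $\mathbb R^K$.* Lemma 1(a) and (10) give $P\{\Phi(g)<\sqrt N/50\}\le e^{-N/5000}$. Apply this to $g=\Xi_Kb$ for each $b$ in a $1/300$-net of the unit sphere. By Lemma 1(b), $\|\Pi\Xi_K\|\le3\sqrt N$ except with probability $e^{-N/2}$. By (10) and homogeneity,
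$$\Phi(\Xi_Kb)\ge\sqrt N\|b\|/100\quad\text{for all }b\in\mathbb R^K,\tag{11}$$
except with probability $601^se^{-N/5000}+e^{-N/2}$.

*Step 4: restoring the columns in $K$.* Let $B_0=B(\hat u_{\mathcal D\setminus K})$. Since $\hat u_j<1$, we have $B(\hat u)\preceq B_0+Z_KZ_K^\top/(n_d\theta)$. The ridge regression identity therefore gives
$$\|Gh\|^2\ge(Zh)^\top\Big(B_0+\frac{Z_KZ_K^\top}{n_d\theta}\Big)^{-1}Zh=\min_b\big\{\|B_0^{-1/2}(Zh-Z_Kb)\|^2+n_d\theta\|b\|^2\big\}.$$
If $h$ is supported on $J$, then $Zh-Z_Kb$ differs from $\sqrt\lambda\,\Xi_K(h_K-b)$ by an element of $E'$. Using (11) and $n_d\theta\ge N\lambda$, we get
$$\|Gh\|^2\ge N\lambda\min_b\big\{10^{-4}\|h_K-b\|^2+\|b\|^2\big\}=\frac{N\lambda\|h_K\|^2}{10^4+1}\ge\phi^2\|h_H\|^2 .$$

There are at most $p^s$ sets $J$, and $p^s(601^se^{-N/5000}+e^{-N/2})\le e^{-\ell}$ for $c_0$ small. ∎

We next analyze one step of (3). Comparing with the oracle estimator and counting misclassified indices follows T. Zhang (2013). We combine this with Maurey's sampling argument, as in the transfer principle of Oliveira (2013), so that column lengths replace upper sparse eigenvalues. Put
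$$s_*=\lceil20t_dw^2/\phi^2\rceil,\qquad\eta=5\mu/(\phi^2\gamma).$$

**Lemma 5.** *Let $U=G\beta+\mathbf e$, where $\beta$ has support $T\subset H$, $|T|\le t_d$, and $|\beta_j|\ge3\gamma$ on $T$. Suppose that $\max_j\|G_j\|\le w$ and $\eta\le1/3$. Suppose that (9) holds with $s=s_*$ and that (7) holds for the columns of $G$. Let $b^\circ$ be the least squares estimator supported on $T$. Let $b$ minimize (3) with unpenalized set $S$, and put $S^+=\{j:|b_j|>\gamma\}$.*

*(a) We have $\|b^\circ-\beta\|_\infty\le\nu/\phi\le\gamma$. If $S=T$, then $b=b^\circ$ and $S^+=T$.*

*(b) If $s=|S\triangle T|$ lies between $1$ and $t_d$, and $I=H\cap(S\cup T)$, then*
$$|(S^+\triangle T)\cap I|\le\eta^2s,\qquad|S^+\setminus(S\cup T)|\le\eta s .$$

*Proof.* (a) For $j\in T$, (7) and (9) give
$$|b_j^\circ-\beta_j|=\frac{\|(P_T-P_{T\setminus\{j\}})\mathbf e\|}{\operatorname{dist}(G_j,\operatorname{span}G_{T\setminus\{j\}})}\le\frac\nu\phi .$$
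Also $\nu/\phi\le\nu w/\phi^2=\eta\gamma/20\le\gamma$. Thus $|b_j^\circ|\ge2\gamma$ on $T$.

Let $\mathbf e^\circ=U-Gb^\circ=\mathbf e-P_T\mathbf e$ and $h=b-b^\circ$. By (7), any vector $h'$ with at most $q$ nonzero entries outside $T$ satisfies
$$|\langle\mathbf e^\circ,Gh'\rangle|\le\nu\sqrt q\,\|Gh'\|.\tag{12}$$
If $S=T$, applying (12) to single columns shows that the objective at $b$ exceeds that at $b^\circ$ by at least
$$\tfrac12\|Gh\|^2+(\mu-\nu w)\|h_{T^c}\|_1 .$$
As $b$ is a minimizer, $h_{T^c}=0$ and $Gh=0$. Then (9) gives $h=0$.

(b) Let $O=(S\cup T)^c$, $r_1=\|h_O\|_1$ and $r_2=\|Gh\|$. For an integer $q\ge1$, draw $q$ independent indices from $O$ with probabilities $|h_j|/r_1$. Let $\tilde h$ equal $h$ on $S\cup T$. For $j\in O$, let $\tilde h_j$ be $\operatorname{sign}(h_j)r_1/q$ times the number of draws equal to $j$. If $r_1=0$, take $\tilde h=h$. Then $\mathrm E\tilde h=h$ and $\mathrm E\|G\tilde h\|^2\le r_2^2+w^2r_1^2/q$, so
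$$\mathrm E\|G\tilde h\|\le r_2+wr_1/\sqrt q .$$

First take $q=s$. The vector $\tilde h$ has at most $2s$ nonzero entries outside $T$. Averaging (12), and using $\mu=4\nu w$ and $\phi\le w$, gives
$$\langle\mathbf e^\circ,Gh\rangle\le\nu\sqrt{2s}\,r_2+\sqrt2\,\nu wr_1\le\frac{\mu\sqrt s}{2\phi}r_2+\frac\mu2r_1.\tag{13}$$
Next take $q=\lceil16sw^2/\phi^2\rceil$. Then $\tilde h$ has at most $2t_d+q\le s_*$ nonzero entries, and averaging (9) gives
$$\|h_I\|\le\frac{r_2}\phi+\frac{r_1}{4\sqrt s}.\tag{14}$$

Comparing the objective at $b$ and at $b^\circ$ yields
$$\tfrac12r_2^2+\mu r_1\le\langle\mathbf e^\circ,Gh\rangle+\mu\|h_{T\setminus S}\|_1 .$$
Here $\|h_{T\setminus S}\|_1\le\sqrt s\,\|h_I\|$. With $x=\mu\sqrt s/\phi$, inequalities (13) and (14) give
$$\tfrac12r_2^2+\tfrac14\mu r_1\le\tfrac32xr_2 .$$
Hence $r_2\le3x$ and $\mu r_1\le\frac92x^2$. Using (14) again,
$$\|h_I\|\le\eta\gamma\sqrt s,\qquad\|h_O\|_1\le\eta\gamma s .$$
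Every $j\in S^+\triangle T$ has $|h_j|\ge\gamma$, so both counts follow. ∎

**Proof of Theorem 1.** Given $(X_{\mathcal C},\bar X)$, the matrix $Q^\top\Xi$ is standard normal. Proposition 3 therefore applies with $H=\mathcal D$. From the definitions, there is an absolute constant $C_1$ such that
$$\frac{s_*\ell}N\le C_1\frac{n_d}{N^2}\kappa t_d\ell,\qquad\eta^2\le C_1\frac{n_d}{N^2}\kappa\frac{\sigma^2\ell}{\lambda\gamma^2}.\tag{15}$$
For $C$ large, (5) gives $s_*\ell\le c_0N$, $\eta\le1/3$ and $t_d<n$. By (B3), inequality (9) holds with $s=s_*$ with probability at least $1-2e^{-\ell}$.

The weights depend only on $X$, and $B(\hat u)\succeq I$. So, given $X$, the vector $\mathbf e=B(\hat u)^{-1/2}Q^\top\epsilon$ satisfies the moment bound in (B2). By Lemma 2, (7) holds for the columns of $G$ and $T=\mathcal T_{\mathcal D}$ with probability at least $1-2e^{-\ell}$. Lemma 3 bounds the column lengths.

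On these two events, as long as $S_{i-1}\ne T$, Lemma 5(b) gives
$$|S_i\triangle T|\le(\eta^2+\eta)|S_{i-1}\triangle T|\le\tfrac12|S_{i-1}\triangle T| .$$
Since $|S_0\triangle T|=t_d<n$, we reach $S_i=T$ for some $i\le\lceil\log_2n\rceil$. By Lemma 5(a), every later iterate equals $b^\circ$. This vector vanishes outside $T$, has absolute value at least $2\gamma$ on $T$, and is within $\nu/\phi=404\sigma\sqrt{\ell/(N\lambda)}$ of $\beta_{\mathcal D}$ in each coordinate. ∎

**Proof of Proposition 1.** (i) Write each row of $W$ as a sum of independent $N(0,\lambda I)$ and $N(0,\Psi-\lambda I)$ vectors. This gives (B1).

Let $E$ be a $k$-dimensional subspace containing the columns of $Q^\top F$, chosen as a function of $(X_{\mathcal C},F)$. Conditionally on that pair, $\operatorname{dist}^2(Z_j,E)$ is distributed as $\Psi_{jj}\chi_N^2$. Thus $P(\mathcal E^c)\le pe^{-N/7}\le e^{-\ell}$.

(ii) For (B1), regress $x_{\mathcal D}$ on $x_{\mathcal C}$ and split the residual as above. For (B3), regress $x_{\mathcal D}$ on $(x_{\mathcal C},f)$, with $f$ attaining $\psi_k$, and apply (i). ∎

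**Proof of Corollary 1.** Take $\lambda=\lambda_{\min}(\Omega)$, $\theta=\max(\lambda,\psi_k)$, $\gamma=\beta_{\min}/3$ and $\ell=cn^\zeta$. The left side of (5) is at least $\varepsilon^2n$, and the right side is at most a fixed multiple of $cn$. For $c$ small, Proposition 1(ii) and Theorem 1 apply. ∎

**Proof of Corollary 2.** Work on the events in the proof of Theorem 1 for a valid pair. Then $T=\mathcal T_{\mathcal D}$ is a candidate. Also (9) holds with $Z$ in place of $G$, because $\|Zh\|\ge\|Gh\|$. Outside a further event of probability $2e^{-\ell}$, (7) holds for the columns of $Z$ and $\mathbf e=Q^\top\epsilon$.

For $S\ne T$, put $q_+=|S\setminus T|$ and $q_-=|T\setminus S|$. The criterion at $S$ minus the criterion at $T$ equals
$$\|(P_{S\cup T}-P_S)V\|^2-\|(P_{S\cup T}-P_T)\mathbf e\|^2+3\nu^2(q_+-q_-).$$
By (7) and the inequality $\|x+x'\|^2\ge\frac12\|x\|^2-\|x'\|^2$, this is at least
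$$\tfrac12\|(I-P_S)Z\beta_{\mathcal D}\|^2+\nu^2(q_+-4q_-).$$
This is positive if $q_+>4q_-$. Otherwise $q_-\ge1$ and $|S\cup T|\le5t_d\le s_*$. By (9), the first term is then at least $\frac92\phi^2\gamma^2q_-\ge\frac92\nu^2q_-$, so the difference is again positive. ∎

**Proof of Proposition 2.** Fix $t_d-1$ active indices, and draw the last one, $J$, uniformly from the other $M=p_d-t_d+1$ indices of $\mathcal D$. Draw $\beta_{\mathcal C}\sim N(0,\tau I)$ independently. Compare the joint law of $(J,X,f,Y)$ with a reference law in which the term $\beta_{\min}\sqrt\lambda\,\Xi_J$ is deleted from $Y$. The Kullback–Leibler divergence is
$$D_\tau=\tfrac12\lambda\beta_{\min}^2\,\mathrm E\operatorname{tr}(\sigma^2I+\tau X_{\mathcal C}X_{\mathcal C}^\top)^{-1},$$
which tends to $n_d\lambda\beta_{\min}^2/(2\sigma^2)$ as $\tau\to\infty$.

Under the reference law, $J$ is independent of the data, so it is selected with probability at most $d/M$. Let $\pi$ be its selection probability under the true law. The data processing inequality gives $\pi\log(M/d)\le D_\tau+\log2$. The infimum in the proposition is at most $\pi$, and we let $\tau\to\infty$. ∎

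**Proof of Theorem 2.** Condition on the blocks before block $i$, and suppose that $|\mathcal C_{i-1}|\le t_c+2(i-1)t_d$. On block $i$, the roles of $n_d$ and $N$ are played by $m-|\mathcal C_{i-1}|$ and $m-|\mathcal C_{i-1}|-k\ge m/2$. Let $T=\mathcal T_{\mathcal D}\setminus\mathcal C_{i-1}$.

The covariance of $x_T$ given all other predictors is a Schur complement of a matrix that is at least $\lambda I$, so it is itself at least $\lambda I$. Splitting the corresponding residual gives the decomposition required by Proposition 3, with $H=T$. Further conditioning cannot increase $\psi_k$, so (B3) holds by Proposition 1(ii). By (6) and (15), for $C$ large,
$$s_*\ell\le c_0N,\qquad\eta^2\le t_d^{-1/R}/9 .$$

As in the proof of Theorem 1, the hypotheses of Lemma 5 hold with probability at least $1-4e^{-\ell}$. Apply that lemma with $S=\emptyset$, using part (a) if $T=\emptyset$ and part (b) otherwise. It gives
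$$|S_1|\le2t_d,\qquad|T\setminus S_1|\le t_d^{-1/R}|T|/9 .$$
This continues the induction. After $R$ blocks, at most $9^{-R}<1$ active predictors remain. Thus $\mathcal T_{\mathcal D}\subset\mathcal C_R$ and $|\mathcal C_R|\le m/2$ with probability at least $1-4Re^{-\ell}$.

Condition on such a set $\mathcal C_R$ and consider the last block. For $j\in\mathcal C_R\setminus\mathcal C$, let $\delta_j$ be the distance from $X_j$ to the span of the other columns in $\mathcal C_R$. We have $\omega_j=\|(P_{\mathcal C_R}-P_{\mathcal C_R\setminus\{j\}})Y\|$, where the projection has rank at most one. By (8), with probability at least $1-e^{-\ell}$,
$$\big|\omega_j-|\beta_j|\delta_j\big|\le\nu\quad\text{for all such }j .$$
In particular, $\omega_j\le\nu$ for inactive $j$.

For active $j$, the variable $\delta_j^2$ is at least $\lambda$ times a chi-square variable with at least $m/2$ degrees of freedom. Hence $\delta_j^2\ge\lambda m/4$ for all active $j$, except with probability $t_de^{-m/22}\le e^{-\ell}$. By (6), these indices satisfy $\omega_j\ge\frac32\gamma\sqrt{\lambda m}-\nu>\nu$. ∎
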